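\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\textit{\roman*})}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\g}{\mathcal G}
\newcommand{\sm}{\setminus}
\newcommand{\sube}{\subseteq}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\Tan}{\mathsf{Tan}}
\newcommand{\Nor}{\mathsf{Nor}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\MF}{\mathrm{BIC}_{\mathrm{MF}}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\ba}{bar}
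\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{When does the \textit{m}-connecting score agree with BIC?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The \textit{m}-connecting factorization provides a closed-form substitute for the Bayesian information criterion (BIC) of an acyclic directed mixed graph (ADMG) model. We ask for which graphs the substitute is asymptotically the same number as BIC. Under any distribution in the model, the difference between the two converges to a quadratic form with mean zero. For multinomial models, this form vanishes throughout the model if and only if the graph is Markov equivalent to a directed acyclic graph. For Gaussian models, many more graphs qualify. Among regression graphs, they are exactly those whose bi-directed part is chordal and whose parent sets satisfy an \textit{m}-separation condition.

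Both classifications are dichotomies. For a graph that qualifies, the adjusted factorization determines the deviance up to a constant factor, however badly the model fits. For a graph that does not, no such factor exists, and no fixed linear combination of maximized marginal log-likelihoods reproduces BIC.
\end{abstract}

\textit{Keywords:} ADMG models, imsets, Bayesian information criterion, Wilks' theorem

\section{Introduction}

Acyclic directed mixed graph (ADMG) models describe the conditional independences that remain when some variables of a directed acyclic graph (DAG) are hidden. Their likelihoods usually have to be maximized numerically, and may be multimodal with as few as four variables \citep{drton2004}. This makes the Bayesian information criterion (BIC) expensive to use in model search. \citet{andrews2022} introduced the \textit{m}-connecting imset and factorization, and derived from them a score, $\MF$, in which the maximized log-likelihood is replaced by a signed sum of marginal log-likelihoods. Closely related scores were proposed by \citet{hu2022} and \citet{lagrange2024}.

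The theory of these scores has concentrated on consistency, which is insensitive to errors of constant order and to the size of the penalty that a wrong model receives. Both matter when scores are read as approximate log Bayes factors, or are used to rank models that do not fit exactly. In the simulations of \citet{andrews2022}, $\MF$ and BIC select models with almost the same accuracy, and Theorem B.1 of that paper states that they coincide almost surely on the model. We will see that they can in fact differ at constant order. This raises three questions about a graph:
\begin{itemize}
\item does $\MF-\BIC$ tend to zero on the model?
\item if not, could a different imset do better?
\item is the closed-form lack of fit always within a constant factor of the true one?
\end{itemize}

We show that one graphical condition settles all three. We identify it for all ADMGs in the multinomial case. In the Gaussian case we identify it for all regression graphs, a class that contains DAGs, bi-directed graphs and seemingly unrelated regressions. The two conditions differ. For example, the bi-directed chain in the first experiment of \citet{andrews2022} satisfies the Gaussian condition and fails the multinomial one.

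The closest work on the imset is that of \citet{hu2022}, who study when it is structural and defines the model. They prove this for maximal ancestral graphs with heads of size at most two. Agreement with BIC is a different property, and fails for some four-vertex graphs in that class. The closest work on the likelihood is that of \citet{kauermann1996}, whose dual likelihood estimate for a Gaussian bi-directed graph is efficient, and is explicit when the graph is chordal. It implies that \textit{some} closed-form score agrees with BIC for those graphs. We show that the \textit{m}-connecting score does, extend this to graphs with directed edges, and prove the converse.

Some of our tools are familiar from elsewhere. Weighted chi-squared limits are standard for composite likelihoods \citep{varin2011}. Commuting projections underlie the lattice models of \citet{andersson1993}, and the normal spaces of Markov models are studied by \citet{phung2026}.

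Section \ref{sec:back} fixes notation. Section \ref{sec:op} introduces the \textit{m}-connecting operator and derives the limit of $\MF-\BIC$ for every ADMG. Section \ref{sec:agree} states the two classifications, and Section \ref{sec:disc} discusses what remains open. The proofs are in Appendix \ref{app:proofs}.

\section{Background}
\label{sec:back}

Throughout, $\g$ is an ADMG on a finite set $V$, and $\mc I(\g)$ is its set of \textit{m}-separations $\seq{A,B\mid C}$. A statement is \textit{elementary} if $A$ and $B$ are singletons. We identify a vertex with the corresponding singleton.

\subsection{Acyclic Directed Mixed Graphs}

We write $\pa$, $\sib$ and $\an$ for parents, siblings and ancestors. They are applied to sets by taking unions, and every vertex is its own ancestor. The barren subset $\ba(S)$ consists of the members of $S$ that are not ancestors of other members. A set is \textit{connected} if it is non-empty and the bi-directed edges within it form a connected graph. The maximal connected sets are the \textit{districts}.

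\begin{defn}[\textit{parameterizing set}]
A non-empty set $S$ is \textit{parameterizing} if $\ba(S)$ lies in one district $D$ of the subgraph induced by $\an(S)$, and $S\sube D\cup\pa(D)$. The remaining non-empty sets are \textit{constrained}. We write $\mc M(\g)$ for the family of parameterizing sets and $n_\g$ for the indicator of the constrained sets.
\end{defn}

Two consequences of the definition will be used often:
\begin{itemize}
\item if $C$ is connected and $J\sube\pa(C)\cup\sib(C)$, then $C\cup J\in\mc M(\g)$;
\item if $S\in\mc M(\g)$ and $\ba(S)\sube S'\sube S$, then $S'\in\mc M(\g)$.
\end{itemize}

\begin{prop}[\citealp{hu2020}]
\label{prop:hu}
A set $S$ is constrained if and only if $\{a,b\}\sube S\sube\{a,b\}\cup C$ for some $\seq{a,b\mid C}\in\mc I(\g)$. Two ADMGs are Markov equivalent if and only if they have the same parameterizing sets.
\end{prop}

Every ADMG is Markov equivalent to a maximal ancestral graph (MAG) \citep{richardson2002}. In a MAG, no vertex is an ancestor of one of its siblings, and a pair of vertices is parameterizing exactly when it is adjacent.

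\subsection{Imsets}

The elementary imset of $\seq{a,b\mid C}$ is $\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC}$. An imset is \textit{structural} if it is a non-negative combination of elementary imsets \citep{studeny2005}. Define $u_\g$ by M\"obius inversion of $n_\g$:
\[
\sum_{S\supseteq A}u_\g(S)=n_\g(A)\qquad\text{for all }A\sube V.
\]

\begin{prop}[\citealp{andrews2022}, Propositions 3.5 and 3.6]
\label{prop:nie}
For each order $\leq$ consistent with $\g$, there is an imset $u_\g^\leq$ such that $u_\g^\leq$ and $u_\g^\leq-u_\g$ are non-negative combinations of the elementary imsets of statements in $\mc I(\g)$. For $u_\g^\leq$, all coefficients can be taken positive.
\end{prop}

We call $u_\g^\leq$ the \textit{adjusted imset}. It is the M\"obius inverse of the inclusion imset of \citet{andrews2022}, and we use nothing about it beyond Proposition \ref{prop:nie}.

\subsection{Scores}

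Let $\mc F$ be one of two families. The \textit{multinomial} family consists of all positive distributions on fixed finite state spaces $\mc X_v$, each with at least two states. The \textit{Gaussian} family consists of all centered non-singular Gaussian distributions. The model $\mc F(\g)$ consists of the members of $\mc F$ that obey the global Markov property for $\g$. It is an embedded submanifold of $\mc F$ with a rational parameterization \citep{richardson2002,evans2014}. Its dimension is $\sum_{M\in\mc M(\g)}d_M$, where
\[
d_A=\prod_{v\in A}(|\mc X_v|-1)\quad\text{(multinomial)},\qquad d_A=\mathbf 1[\,|A|\le2\,]\quad\text{(Gaussian)}.
\]

For $P\in\mc F$, let $f_S$ and $h_S(P)$ be the density and entropy of $X_S$. For a real vector $u$ indexed by the subsets of $V$, put
\[
\Delta_u(P)\equiv-\sum_S u(S)\,h_S(P),\qquad \KL_\g(P)\equiv\inf_{Q\in\mc F(\g)}\KL(P\,\|\,Q).
\]
If $u$ is elementary, then $\Delta_u$ is a conditional mutual information.

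Let $\hat P$ be the unconstrained maximum likelihood estimate from an i.i.d.\ sample $x^1,\dots,x^n$. The maximized log-likelihood of the $S$-margin is $\hat\ell_S=-nh_S(\hat P)$. We compare
\begin{align*}
\BIC&=\hat\ell_V-n\KL_\g(\hat P)-\tfrac12\dim\mc F(\g)\log n,\\
\BIC_u&\equiv\hat\ell_V-n\Delta_u(\hat P)-\tfrac12\dim\mc F(\g)\log n.
\end{align*}
As $u$ varies, $\hat\ell_V-n\Delta_u(\hat P)$ ranges over all linear combinations of the $\hat\ell_S$. The choice $u=u_\g$ evaluates the \textit{m}-connecting factorization at $\hat P$, and we write $\MF\equiv\BIC_{u_\g}$.

This version of the score needs no vertex order. \citet{andrews2022} use $u_\g^\leq$ instead when a parameterizing set has more than five elements, a choice covered by our results for general $u$. They also evaluate the factorization at the estimate for a dominating DAG, which we treat in Appendix \ref{app:extras}.

\section{The \textit{m}-connecting Operator}
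\label{sec:op}

Fix $P\in\mc F(\g)$, and let $\mathbb S\sube L^2(P)$ be the space of score functions of $\mc F$ at $P$. It consists of all centered functions in the multinomial case, and of all centered quadratic forms in the Gaussian case. Let $\Tan\sube\mathbb S$ be the tangent space of $\mc F(\g)$, let $\Nor$ be its orthogonal complement, and let $\Pi$ be the orthogonal projection onto $\Nor$. Each conditional expectation $\E_S\equiv\E_P[\,\cdot\mid X_S]$ restricts to an orthogonal projection of $\mathbb S$.

\begin{defn}[\textit{m-connecting operator}]
For a vector $u$, let $T_u\equiv\sum_Su(S)\,\E_S$. The \textit{m-connecting operator} of $\g$ at $P$ is $T_\g\equiv T_{u_\g}$.
\end{defn}

The deviance $2n\KL_\g(\hat P)$ is governed by $\Pi$, and its closed-form counterpart by $T_\g$. These two operators always have the same trace.

\begin{thm}
\label{thm:limit}
Let $\g$ be an ADMG, $P\in\mc F(\g)$, and $d=\dim\Nor$. The operator $T_\g$ vanishes on $\Tan$, and its eigenvalues $\lambda_1,\dots,\lambda_d$ on $\Nor$ sum to $d$. Under $P$,
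\[
\MF-\BIC\;\longrightarrow\;\frac12\sum_{j=1}^d(1-\lambda_j)Z_j^2
\]
in distribution, where the $Z_j$ are independent standard normal variables. The limit has mean zero and variance $\frac12(\tr T_\g^2-d)$. This variance is either zero on all of $\mc F(\g)$ or positive almost everywhere on it.
\end{thm}

For example, each Gaussian model below has two constraints and eigenvalues $1\pm r$, so the limit is $\frac r2(Z_1^2-Z_2^2)$:
\begin{align*}
a\lra b\lra c\lra d\lra a&:\qquad r=\rho_{ab}\rho_{cd}+\rho_{ad}\rho_{bc};\\
a\to b\lra c\leftarrow d\leftarrow a&:\qquad r=\rho_{bc\cdot ad}\,\rho_{ad}.
\end{align*}
The trace identity depends on each constrained set being counted once. If $u_\g^\leq\ne u_\g$, the same computation shows that the limit for the adjusted score has strictly negative mean.

\section{Agreement with BIC}
\label{sec:agree}

We now state the three questions of the introduction precisely.

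\begin{defn}[\textit{exactness and comparability}]
A vector $u$ is \textit{exact} for $\mc F(\g)$ if $\BIC_u-\BIC\to0$ in probability under every $P\in\mc F(\g)$. The model is \textit{comparable} if there is a constant $\kappa$ such that
\[
\KL_\g(P)\le\kappa\,\Delta_{u_\g^\leq}(P)\qquad\text{for all }P\in\mc F.
\]
\end{defn}

If $u_\g$ is exact, then $2n\Delta_{u_\g}(\hat P)$ has a $\chi^2_d$ limit and gives a closed-form test of the model. In the definition of comparability, a reverse inequality always holds, because $\KL_\g(P)$ is at least the conditional mutual information of each statement in $\mc I(\g)$. Comparability therefore says that the two measures of fit agree up to constants. By Proposition \ref{prop:nie}, it does not depend on the order $\leq$.

\subsection{Multinomial Models}

The obstruction for multinomial models can be read off the \textit{m}-connecting imset.

\begin{defn}[\textit{conflict}]
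A \textit{conflict} is a pair of constrained sets $A,B$ whose union and symmetric difference are both parameterizing.
\end{defn}

For instance, $\{a,c\}$ and $\{b,d\}$ form a conflict in $a\lra b\lra c\lra d$. A conflict gives $T_\g$ the eigenvalues $1\pm t$ at a suitable point of the model, for any $0<t<1$. The main step is to show that conflicts are hard to avoid.

\begin{prop}
\label{prop:conflict}
An ADMG has no conflict if and only if it is Markov equivalent to a DAG.
\end{prop}

\begin{thm}
\label{thm:multi}
Let $\g$ be an ADMG and $\mc F$ a multinomial family. The following are equivalent\textup{:}
\begin{enumerate}
\item $u_\g$ is exact\textup{;}
\item some vector $u$ is exact\textup{;}
\item $\mc F(\g)$ is comparable\textup{;}
\item $\g$ is Markov equivalent to a DAG.
\end{enumerate}
\end{thm}

\subsection{Gaussian Models}

Gaussian distributions have only pairwise interactions, and many conflicts do not affect them.

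\begin{defn}[\textit{regression graph}]
An ADMG is a \textit{regression graph} if its districts can be ordered so that every directed edge points from an earlier district to a later one.
\end{defn}

These are the multivariate regression chain graphs of \citet{cox1993}.

\begin{defn}[\textit{commuting sets}]
Two sets $S,S'\sube V$ \textit{commute} if $S\sm S'$ and $S'\sm S$ are \textit{m}-separated by $S\cap S'$.
\end{defn}

Nested sets always commute. For a vertex $v$, let $\mc C_v$ be the family of connected sets that contain a sibling of $v$ and do not contain $v$.

\begin{thm}
\label{thm:gauss}
Let $\g$ be a regression graph and $\mc F$ the Gaussian family. The following are equivalent\textup{:}
\begin{enumerate}
\item $u_\g$ is exact\textup{;}
\item some vector $u$ is exact\textup{;}
\item $\mc F(\g)$ is comparable\textup{;}
\item the bi-directed part of $\g$ is chordal, and $\pa(v)$ commutes with $\pa(C)$ for every $v\in V$ and $C\in\mc C_v$.
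\end{enumerate}
\end{thm}

Two special cases show how far this class extends beyond DAGs.
\begin{itemize}
\item A bi-directed graph qualifies exactly when it is chordal. In particular, every bi-directed chain or tree qualifies. Markov equivalence to a DAG would also exclude induced four-vertex chains \citep{drton2008}.
\item Consider seemingly unrelated regressions in which all responses are siblings. If the regressors are mutually independent, every choice of regressors for the equations qualifies. If their covariance is unrestricted, the graph qualifies exactly when the regressor sets are totally ordered by inclusion.
\end{itemize}

\section{Discussion}
\label{sec:disc}

The \textit{m}-connecting score has no asymptotic bias relative to BIC on any multinomial or Gaussian ADMG model. Its random error vanishes under the conditions of Theorems \ref{thm:multi} and \ref{thm:gauss}. When those conditions fail, the error is present at almost every parameter value, and no other imset removes it throughout the model. There are then also distributions whose divergence from the model exceeds, by an arbitrarily large factor, the conditional mutual information of every statement in $\mc I(\g)$. For such graphs, it is advisable to refit the leading candidates by maximum likelihood before reading score differences as evidence.

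The multinomial classification is complete. The Gaussian one does not cover ADMGs that are not Markov equivalent to a regression graph. For those, Theorem \ref{thm:limit} reduces exactness of $u_\g$ to checking $\tr T_\g^2=d$ at a generic point, but we have no graphical criterion. We have also made no attempt to optimize the constant $\kappa$, which depends on the graph.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The Limit Theorem}

Define $Z^{(n)}\in\mathbb S$ by $\seq{Z^{(n)},s}=n^{-1/2}\sum_is(x^i)$ for all $s\in\mathbb S$. It converges in distribution to a standard normal vector in $\mathbb S$.

\begin{lem}
\label{lem:local}
Let $P\in\mc F(\g)$.
\begin{enumerate}
\item If $u$ is exact, then $T_u=\Pi$.
\item If $u$ is a linear combination of elementary imsets of statements in $\mc I(\g)$, then $T_u$ vanishes on $\Tan$, its range lies in $\Nor$, and
\[
\BIC_u-\BIC=\tfrac12\seq{Z^{(n)},(\Pi-T_u)Z^{(n)}}+o_p(1).
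\]
\item If the model is comparable with constant $\kappa$, then $\|s\|^2\le\kappa\seq{s,T_{u_\g^\leq}s}$ for all $s\in\Nor$.
\end{enumerate}
\end{lem}

\begin{proof}
The usual likelihood expansions \citep[Chapter 16]{vaart1998} give
\[
\hat\ell_S-\sum_i\log f_S(x^i)=\tfrac12\|\E_SZ^{(n)}\|^2+o_p(1),\qquad n\KL_\g(\hat P)=\tfrac12\|\Pi Z^{(n)}\|^2+o_p(1).
\]
With $g=\sum_Su(S)\log f_S$, it follows that
\[
\BIC_u-\BIC=-\sum_ig(x^i)+\tfrac12\seq{Z^{(n)},(\Pi-T_u)Z^{(n)}}+o_p(1).
\]
The first sum is unbounded in probability unless $g=0$. This proves (\textit{i}). For $u$ as in (\textit{ii}), the Markov property gives $g=0$, and hence the stated expansion.

Now let $P_t$ be a smooth curve in $\mc F$ with $P_0=P$ and score $s$. For $u$ as in (\textit{ii}), $g=0$ implies $\Delta_u(P_t)=\sum_Su(S)\KL(P_{t,S}\|P_S)$, where the subscript $S$ denotes a margin. Therefore
\[
\Delta_u(P_t)=\tfrac{t^2}2\seq{s,T_us}+o(t^2),\qquad \KL_\g(P_t)=\tfrac{t^2}2\|\Pi s\|^2+o(t^2),
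\]
which proves (\textit{iii}). For a single elementary statement, $\Delta_u$ is non-negative and vanishes on the model. So $T_u$ is positive semi-definite and its quadratic form vanishes on $\Tan$, whence $T_u\Tan=0$. Linearity and self-adjointness complete (\textit{ii}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
Proposition \ref{prop:nie} and Lemma \ref{lem:local}(\textit{ii}) give the limit. The rank of $\E_S$ is the dimension of the unconstrained model for $X_S$, namely $\sum_{\varnothing\ne A\sube S}d_A$. Hence
\[
\tr T_\g=\sum_{A\ne\varnothing}d_A\sum_{S\supseteq A}u_\g(S)=\sum_{A\ne\varnothing}d_A\,n_\g(A)=\dim\mc F-\dim\mc F(\g)=d.
\]
The limit therefore has mean zero and variance $\frac12\sum_j(1-\lambda_j)^2=\frac12(\tr T_\g^2-d)$. This is a rational function of the model parameters, so it vanishes identically or only on a null set.
\end{proof}

\subsection{Multinomial Models}

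\begin{proof}[\textbf{Proof of Proposition \ref{prop:conflict}}]
In a DAG, a set is parameterizing exactly when one of its members is a child of all the others. If $A\cup B$ has such a member, then so does $A$ or $B$. Thus a DAG has no conflict.

Conversely, suppose that $\g$ has no conflict. By Proposition \ref{prop:hu}, we may take $\g$ to be a MAG.

\medskip\noindent\textit{Step 1: if $C$ is connected, $x\notin C$, and $C\cup x\in\mc M(\g)$, then $x\in\pa(C)\cup\sib(C)$ or $C\sube\pa(x)$.}

Take a counterexample with $C$ minimal. Each member of $C$ is either a parent of $x$ or non-adjacent to $x$, and at least one is non-adjacent. If there is only one such member $c$, then $\ba(C\cup x)\sube\{c,x\}$. So $\{c,x\}$ is parameterizing, contrary to non-adjacency.

If there are at least two, delete an edge of a spanning tree of $C$ to split $C$ into connected sets $C_1,C_2$, each containing a vertex non-adjacent to $x$. By minimality, $C_1\cup x$ and $C_2\cup x$ are constrained. Their union $C\cup x$ and their symmetric difference $C$ are parameterizing, so they form a conflict.

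\medskip
In the next two steps, $K$ is a district, $H=\ba(K)$, and $Y=K\cup\pa(K)$. Every set between $H$ and $Y$ is parameterizing, and no member of $H$ has a child in $Y$.

\medskip\noindent\textit{Step 2: $H$ is connected.}

Let $C$ be a minimal connected set with $H\sube C\sube K$, and suppose that $k\in C\sm H$. By minimality, $C\sm k$ has at least two connected components, and each meets $H$. Some component $C_1$ contains a descendant of $k$. Take a bi-directed path $k=x_0\lra x_1\lra\cdots\lra x_r$ with $x_1,\dots,x_r$ in another component and $x_r\in H$.

We show by induction that $x_i\in\pa(C_1)$ for $i\ge1$. Suppose that $x_0,\dots,x_{i-1}\in\an(C_1)$. Then $C_1\cup x_i$ lies in one district of the subgraph induced by its ancestors, so it is parameterizing. The vertex $x_i$ is not a sibling of $C_1$. Nor is $C_1\sube\pa(x_i)$, since $x_{i-1}$ would then be an ancestor of its sibling $x_i$. Step 1 gives $x_i\in\pa(C_1)$. For $i=r$, this contradicts $x_r\in H$.

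\medskip\noindent\textit{Step 3: some $h\in H$ has $N(h)=Y$, where $N(h)\equiv h\cup\pa(h)\cup\sib(h)$.}

For $h\in H$, the set $N(h)$ contains every neighbor of $h$ in $Y$. Let $h,h'\in H$ be siblings. If there were $x\in N(h)\sm N(h')$ and $y\in N(h')\sm N(h)$, then $\{x,h'\}$ and $\{y,h\}$ would be disjoint constrained sets with a parameterizing union. That is a conflict, so $N(h)$ and $N(h')$ are nested.

Choose $h\in H$ with $|N(h)|$ largest. Then $N(h')\sube N(h)$ for every sibling $h'\in H$ of $h$. Since $H$ is connected, it follows that every other member of $H$ is a sibling of $h$. By Step 1, every member of $Y\sm H$ lies in $\pa(H)\cup\sib(H)$. Hence $N(h)=Y$.

\medskip\noindent\textit{Step 4: construction of the DAG.}

Write $h_K$ for the vertex found in Step 3. If $h_K$ has a child in a district $K'$, then $K'\ne K$ and $h_K\in N(h_{K'})\sm K'$, so $h_K\to h_{K'}$. By acyclicity, some $v=h_K$ has no children.

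The parameterizing sets containing $v$ are then exactly the subsets of $N(v)$ that contain $v$. The others are the parameterizing sets of the MAG induced by $V\sm v$, which has no conflict. By induction on $|V|$, they are the parameterizing sets of a DAG on $V\sm v$. Add $v$ to that DAG as a sink with parents $N(v)\sm v$. The result has the same parameterizing sets as $\g$, and Proposition \ref{prop:hu} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:multi}}]
Suppose that (\textit{iv}) holds. The recursive factorization of an equivalent DAG gives $\KL_\g=\Delta_{u_\g}$, and $\Delta_{u_\g}\le\Delta_{u_\g^\leq}$ by Proposition \ref{prop:nie}. This proves (\textit{i})--(\textit{iii}).

Suppose that (\textit{iv}) fails. We show that (\textit{ii}) and (\textit{iii}) fail, and hence so does (\textit{i}). Choose a positive product measure $P_0$ and functions $\chi_v:\mc X_v\to\{\pm1\}$ with mean zero under $P_0$. Put $\chi_S=\prod_{v\in S}\chi_v$. For $M\in\mc M(\g)$ and $|t|<1$, the measure $(1+t\chi_M)P_0$ lies in $\mc F(\g)$. Indeed, let $\seq{a,b\mid C}\in\mc I(\g)$. If $M\not\sube\{a,b\}\cup C$, the margin over this set is a product. Otherwise $M$ omits $a$ or $b$, by Proposition \ref{prop:hu}, and the statement again holds.

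By Proposition \ref{prop:conflict}, there is a conflict $A,B$. Let $M$ be its symmetric difference, and work at $P=(1+t\chi_M)P_0$ with $0<t<1$. Then $\chi_A$ and $\chi_B$ are unit vectors in $\mathbb S$ with inner product $t$. Let $\pi_A,\pi_B$ be the orthogonal projections onto them. We have
\[
\E_S\chi_A=\frac{\E_{P_0}[\chi_A+t\chi_B\mid X_S]}{\E_{P_0}[1+t\chi_M\mid X_S]}=
\begin{cases}\chi_A&A\sube S;\\ t\chi_B&A\not\sube S,\ B\sube S;\\0&\text{otherwise},\end{cases}
\]
and likewise for $\chi_B$. Write $\nu(A)=\sum_{S\supseteq A}u(S)$. On the plane spanned by $\chi_A$ and $\chi_B$, it follows that
\begin{equation}
\label{eq:plane}
T_u=\nu(A)\,\pi_A+\nu(B)\,\pi_B+\nu(A\cup B)\,(I-\pi_A-\pi_B).
\end{equation}
In particular, $T_\g=\pi_A+\pi_B$ on the plane, with eigenvalues $1\pm t$. The plane thus lies in the range of $T_\g$, and hence in $\Nor$.

At $P_0$, the function $\chi_{A\cup B}$ is tangent to the model, and it is an eigenvector of $T_u$ with eigenvalue $\nu(A\cup B)$. By Lemma \ref{lem:local}, $\nu(A\cup B)=0$ whenever $u$ is exact, and also for $u=u_\g^\leq$.

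For an exact $u$, \eqref{eq:plane} would therefore give $I=\nu(A)\pi_A+\nu(B)\pi_B$ on the plane. This is impossible, since $\chi_A$ and $\chi_B$ are not orthogonal. For $u=u_\g^\leq$ and $s=\chi_A-\chi_B$, it gives
\[
\frac{\seq{s,T_us}}{\|s\|^2}=\frac{\nu(A)+\nu(B)}2\,(1-t).
\]
Letting $t\to1$ rules out comparability, by Lemma \ref{lem:local}(\textit{iii}).
\end{proof}

\subsection{Gaussian Models}

Let $L_S$ be the linear span of $X_S$, with covariance as the inner product, and let $R_S$ be the orthogonal projection onto $L_S$. We write $\ominus$ for relative orthogonal complements. For $\xi,\eta\in L_V$, put $\xi\odot\eta=\xi\eta-\seq{\xi,\eta}$. These products span $\mathbb S$, and
\[
\seq{\xi\odot\eta,\,\xi'\odot\eta'}=\seq{\xi,\xi'}\seq{\eta,\eta'}+\seq{\xi,\eta'}\seq{\eta,\xi'},\qquad \E_S(\xi\odot\eta)=R_S\xi\odot R_S\eta.
\]
It follows that, if $u$ is the elementary imset of $\seq{a,b\mid C}\in\mc I(\g)$, then $T_u$ is the projection onto $r_a\odot r_b$. Here $r_a,r_b$ are the normalized residuals of $X_a,X_b$ given $X_C$. This gives the examples in Section \ref{sec:op}.

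The projections $R_S,R_{S'}$ commute exactly when $X_{S\sm S'}$ and $X_{S'\sm S}$ are independent given $X_{S\cap S'}$. The model contains a faithful distribution \citep{richardson2002}. Hence $S$ and $S'$ commute if and only if $R_S$ and $R_{S'}$ commute throughout $\mc F(\g)$.

From now on, $\g$ is a regression graph. It is a MAG, and its parameterizing sets are the sets $C\cup J$ with $C$ connected and $J\sube\pa(C)$, each represented uniquely. Its model is parameterized by
\[
X_v=\sum_{p\in\pa(v)}B_{vp}X_p+\eps_v,
\]
where $\eps$ has covariance $\Omega$ and $\Omega_{vw}=0$ unless $v=w$ or $v\lra w$. Let $\eps^*=\Omega^{-1}\eps$ be the basis dual to $\eps$. Differentiating the log density shows that $\Tan$ is spanned by
\begin{equation}
\label{eq:tan}
\eps_v^*\odot\eps_w^*\quad(v=w\text{ or }v\lra w),\qquad \eps_v^*\odot\eta\quad(\eta\in L_{\pa(v)}).
\end{equation}

For a district $K$, let $E_K=\spn\eps_K$, and let $L_{<K}$ be the span of the variables in earlier districts. Then $\mathbb S$ is the orthogonal sum of the spaces $E_K\odot E_K$ and $E_K\odot L_{<K}$. By duality of the bases, $\Nor$ is spanned by
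\begin{equation}
\label{eq:nor}
\eps_v\odot\eps_w\quad(v,w\in K\text{ distinct and non-adjacent}),\qquad \eps_v\odot\eta\quad(v\in K,\ \eta\in L_{<K}\ominus L_{\pa(v)}).
\end{equation}

Lemmas \ref{lem:exact} and \ref{lem:compare} show that condition (\textit{iv}) of Theorem \ref{thm:gauss} is sufficient.

\begin{lem}
\label{lem:exact}
Under condition \textup{(\textit{iv})}, $T_\g=\Pi$ throughout $\mc F(\g)$.
\end{lem}

\begin{proof}
It suffices to show that $I-T_\g$ annihilates the vectors in \eqref{eq:nor}. Let $Q_W$ be the projection onto $\spn\eps_W$, and put
\[
q_C=\sum_{W\sube C}(-1)^{|C\sm W|}Q_W,\qquad\text{so that}\qquad Q_W=\sum_{C\sube W}q_C.
\]
Since $Q_W$ is additive over the connected components of $W$, we have $q_C=0$ unless $C$ is connected. All sums over $C$, $C_1$ and $C_2$ below are over connected sets.

M\"obius inversion and the description of the parameterizing sets give
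\[
I-T_\g=\sum_{M\in\mc M(\g)}\sum_{S\sube M}(-1)^{|M\sm S|}\E_S=\sum_C\sum_{W\sube C}(-1)^{|C\sm W|}\E_{W\cup\pa(C)}.
\]
For $W\sube C$, we have $R_{W\cup\pa(C)}=Q_W+R_{\pa(C)}$. Let $t(C_1,C_2)$ indicate that $C_1\cup C_2$ is connected. For $\xi\in E_K$, expanding the products yields
\begin{align}
(I-T_\g)(\xi\odot\eta)&=\sum_{C\sube K}q_C\xi\odot R_{\pa(C)}\eta&&(\eta\in L_{<K}),\label{eq:reg}\\
(I-T_\g)(\xi\odot\eta)&=\sum_{C_1,C_2\sube K}t(C_1,C_2)\,q_{C_1}\xi\odot q_{C_2}\eta&&(\eta\in E_K).\label{eq:cov}
\end{align}

Since $Q_{W\cup v}\eps_v=\eps_v$ for all $W$, we have $q_v\eps_v=\eps_v$, and $q_{C\cup v}\eps_v=-q_C\eps_v$ for non-empty $C\not\ni v$. The latter vector is zero unless both $C$ and $C\cup v$ are connected, that is, unless $C\in\mc C_v$. Thus, for any vector-valued function $F$ of connected sets,
\begin{equation}
\label{eq:pair}
\sum_Cq_C\eps_v\odot F(C)=\eps_v\odot F(v)+\sum_{C\in\mc C_v}q_C\eps_v\odot[F(C)-F(C\cup v)].
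\end{equation}

Apply this to \eqref{eq:reg}, with $\eta\perp L_{\pa(v)}$ and $F(C)=R_{\pa(C)}\eta$. Then $F(v)=0$. For $C\in\mc C_v$, commutation gives
\[
R_{\pa(C\cup v)}=R_{\pa(C)}+R_{\pa(v)}-R_{\pa(C)}R_{\pa(v)},
\]
so $F(C\cup v)=F(C)$. Hence $(I-T_\g)(\eps_v\odot\eta)=0$.

Next, let $v,w\in K$ be distinct and non-adjacent, and apply \eqref{eq:pair} to both factors in \eqref{eq:cov}. We have $t(v,w)=0$, $t(C_1\cup v,w)=t(C_1,w)$, and $t(v,C_2\cup w)=t(v,C_2)$. So only the terms $q_{C_1}\eps_v\odot q_{C_2}\eps_w$ with $C_1\in\mc C_v$ and $C_2\in\mc C_w$ remain. Their coefficients are
\[
t(C_1,C_2)-t(C_1\cup v,C_2)-t(C_1,C_2\cup w)+t(C_1\cup v,C_2\cup w)=-[1-t(C_1,C_2)]\,t(v,C_2)\,t(C_1,w).
\]
A non-zero coefficient requires $C_1$ and $C_2$ to be disjoint, with no edge between them, and each to contain siblings of both $v$ and $w$. Shortest paths from $v$ to $w$ through $C_1$ and through $C_2$ would then form a chordless cycle of length at least four. By chordality, $(I-T_\g)(\eps_v\odot\eps_w)=0$.
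\end{proof}

\begin{lem}
\label{lem:compare}
Under condition \textup{(\textit{iv})}, $\mc F(\g)$ is comparable.
\end{lem}

\begin{proof}
We identify distributions with covariance matrices. Let $\tau(\Sigma,\Sigma')$ be the Thompson distance, the least $\tau$ with $e^{-\tau}\Sigma\preceq\Sigma'\preceq e^\tau\Sigma$. Put
\[
z(\Sigma)=\max_{\seq{a,b\mid C}\in\mc I(\g)}\artanh|\rho_{ab\cdot C}|,
\]
with $z=0$ if there is no such statement. The largest elementary conditional mutual information is then $\log\cosh z$. We use three facts.
\begin{itemize}
\item The function $z$ is $1$-Lipschitz for $\tau$. Indeed, marginalizing and conditioning preserve $\preceq$, and $(1+|\rho|)/(1-|\rho|)$ is the least condition number of a $2\times2$ covariance matrix under diagonal scaling.
\item Write $\Sigma$ in terms of a marginal covariance, regression coefficients, and a conditional covariance. Changing only one of the two covariances moves $\Sigma$ by the same distance as that covariance.
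\item By the chain rule and convexity, every statement in $\mc I(\g)$ has conditional mutual information at most $\log\cosh(kz)$, where $k=|V|^2$.
\end{itemize}
We show that $\Sigma$ is within distance $O(z)$ of the model, with constants that depend only on $\g$. By the first fact, a move of size $O(z)$ increases $z$ by at most a constant factor. We may therefore make a bounded number of such moves in succession.

\medskip\noindent\textit{Step 1: chordal bi-directed graphs.}
Let $v$ be a simplicial vertex, $N$ its set of non-neighbors, and $\rho$ the multiple correlation of $X_v$ with $X_N$. By the third fact, $\artanh\rho\le kz$. Replace the joint margin of $X_v$ and $X_N$ by the product of their margins. This move has size $-\log(1-\rho)\le2kz$.

Since $v$ is simplicial, every \textit{m}-separation of the graph without $v$ remains valid when $v$ is added to the conditioning set. By induction, a move of size $O(z)$ gives the conditional covariance given $X_v$ the required zeros. The full covariance differs from this conditional covariance by a rank-one matrix supported on the clique $v\cup\sib(v)$. It therefore lies in the model.

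\medskip\noindent\textit{Step 2: regression graphs.}
Let $K$ be the last district and $V'=V\sm K$. By induction on the number of districts, first move the $V'$-margin into its model. Write $X_v=\mu_v+\eps_v$ for $v\in K$, with $\mu_v\in L_{V'}$ and $\eps_K$ independent of $X_{V'}$. The \textit{m}-separations of the bi-directed graph on $K$ hold in $\g$ once $V'$ is added to the conditioning set. By Step 1, we can thus give the covariance $\Omega$ of $\eps_K$ the required zeros.

It remains to move each $\mu_v$ into $L_{\pa(v)}$. Consider
\[
s=\sum_{v\in K}\eps_v^*\odot\mu_v\in E_K\odot L_{V'}.
\]
The geometry of this space depends only on $\Omega$ and the $V'$-margin. We may therefore use the projection $\Pi$ of any model point that shares these two matrices. By \eqref{eq:tan}, $s-\Pi s=\sum_v\eps_v^*\odot\mu_v'$ with $\mu_v'\in L_{\pa(v)}$. Replacing $\mu$ by $\mu'$ gives a member of $\mc F(\g)$. In orthonormal coordinates, this change is a shear whose off-diagonal block has Frobenius norm $\|\Pi s\|$. Its size is at most $2\arsinh(\|\Pi s\|/2)$.

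By Lemma \ref{lem:exact} and \eqref{eq:reg}, on $E_K\odot L_{V'}\cong E_K\otimes L_{V'}$ we have
\[
\Pi=\sum_{C\sube K}\sum_{W\sube C}(-1)^{|C\sm W|}\,Q_W\otimes(I-R_{\pa(C)}),
\]
with $C$ connected. Hence $\|\Pi s\|\le3^{|K|}\max_W\sigma_W$, where $\sigma_W=\|[Q_W\otimes(I-R_{\pa(W)})]s\|$.

Let $\Gamma_W$ be the Gram matrix of the vectors $(I-R_{\pa(W)})\mu_v$ for $v\in W$, so that $\sigma_W^2=\tr(\Omega_{WW}^{-1}\Gamma_W)$. The statement $\seq{W,V'\sm\pa(W)\mid\pa(W)}$ belongs to $\mc I(\g)$, and its conditional mutual information is
\[
\tfrac12\log\det(I+\Omega_{WW}^{-1}\Gamma_W)\ge\tfrac12\log(1+\sigma_W^2).
\]
The third fact gives $\sigma_W\le\sinh(kz)$. Thus $\|\Pi s\|\le\sinh(3^{|K|}kz)$, and the last move also has size $O(z)$.

\medskip\noindent\textit{Step 3: from distance to divergence.}
We have found $\Sigma'\in\mc F(\g)$ at distance $\tau=O(z)$ from the original $\Sigma$. The matrix $e^\tau\Sigma'$ is also in the model, and the eigenvalues $\omega_j$ of $\Sigma$ relative to it lie in $[e^{-2\tau},1]$. Therefore
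\[
\KL_\g(\Sigma)\le\tfrac12\sum_j(\omega_j-1-\log\omega_j)\le|V|\min(\tau^2,\tau).
\]
Finally, $\min(z^2,z)\le3\log\cosh z$, which is $O(\Delta_{u_\g^\leq}(\Sigma))$ by Proposition \ref{prop:nie}.
\end{proof}

For necessity, we construct points of the model at which two constraints are almost parallel. The next lemma uses the familiar construction of a distribution along a single connecting path \citep{geiger1990}.

\begin{lem}
\label{lem:strong}
If $a$ and $b$ are \textit{m}-connected given $C$ in an ADMG, then $|\rho_{ab\cdot C}|$ comes arbitrarily close to $1$ in its Gaussian model.
\end{lem}

\begin{proof}
Replace each bi-directed edge by a latent common parent. Choose a connecting path with the fewest colliders, say $k$, and a shortest directed path from each collider to $C$. These directed paths are disjoint, and meet the connecting path only at their initial vertices. Otherwise, rerouting along them would give a connecting path with fewer colliders.

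Give the edges of all these paths coefficient $1$, and all other edges coefficient $0$. Give the sources $Y_0,\dots,Y_k$ of the connecting path error variance $1$, and all other vertices error variance $\delta$. As $\delta\to0$, $X_a$ tends to $Y_0$, $X_b$ tends to $Y_k$, and the $k$ endpoints in $C$ tend to the linearly independent sums $Y_{i-1}+Y_i$. The rest of $X_C$ is independent of these variables. Given the sums, $Y_0$ and $Y_k$ are non-degenerate and perfectly correlated.
\end{proof}

\begin{lem}
\label{lem:obstruct}
Let $V_1,V_2\sube V$ be disjoint. Let $\Sigma_1^i$ and $\Sigma_2^j$ be sequences of covariance matrices on them, such that every $\Sigma_1^i\oplus\Sigma_2^j\oplus I$ lies in $\mc F(\g)$. Let $\alpha,\alpha'\in L_{V_1}$ be unit vectors, depending only on $i$, at an angle $\theta_i>0$. Let $\beta,\beta'\in L_{V_2}$ be unit vectors, depending only on $j$, at an angle $\varphi_j>0$. Suppose that $\theta_i\to0$ and $\varphi_j\to0$, and that for all $i,j$\textup{:}
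\begin{enumerate}
\item $\alpha\odot\beta$ and $\alpha'\odot\beta'$ lie in $\Nor$\textup{;}
\item $\mathbb W\equiv\spn(\alpha,\alpha')\odot\spn(\beta,\beta')$ contains two linearly independent members of $\Tan$.
\end{enumerate}
Then no vector $u$ is exact, and $\mc F(\g)$ is not comparable.
\end{lem}

\begin{proof}
The space $\mathbb W$ has dimension four. It is therefore invariant under $\Pi$, and $\mathbb W\cap\Nor$ is spanned by the two vectors in (\textit{i}).

Let $\xi\in\spn(\alpha,\alpha')$ be a unit vector orthogonal to $\alpha'$. If $u$ is exact, evaluate the quadratic forms of $T_u$ and $\Pi$ at $\xi\odot\beta'$ to get
\[
\sum_Su(S)\,\|R_S\xi\|^2\,\|R_S\beta'\|^2=\frac{\sin^2\theta_i\,\cos^2\varphi_j}{1-\cos^2\theta_i\,\cos^2\varphi_j}.
\]
In each term on the left, the first norm is a bounded function of $i$ and the second is a bounded function of $j$. After passing to subsequences, the two iterated limits of the left side agree. Those of the right side are $0$ and $1$, a contradiction.

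Now let $\gamma=\cos\theta_i\cos\varphi_j$ and $s=\alpha\odot\beta-\alpha'\odot\beta'$. Then $s\in\Nor$ and $\|s\|^2=2(1-\gamma)$. Consider the unit vector $r_a\odot r_b\in\Nor$ of an elementary statement in $\mc I(\g)$. Each residual lies in the span of a single block of the covariance matrix. The projection of $r_a\odot r_b$ onto $\mathbb W$ is therefore a tensor of rank at most one, and it belongs to $\mathbb W\cap\Nor$. The only such tensors are multiples of $\alpha\odot\beta$ or of $\alpha'\odot\beta'$. The projection has norm at most $1$, so
\[
\seq{s,r_a\odot r_b}^2\le(1-\gamma)^2=\tfrac12(1-\gamma)\|s\|^2.
\]
Hence $\seq{s,T_{u_\g^\leq}s}/\|s\|^2\to0$ as $i,j\to\infty$, and Lemma \ref{lem:local}(\textit{iii}) excludes comparability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
By Lemmas \ref{lem:local}, \ref{lem:exact} and \ref{lem:compare}, (\textit{iv}) implies the other three conditions. Suppose that (\textit{iv}) fails. It suffices to verify the hypotheses of Lemma \ref{lem:obstruct}.

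In both cases below, $V_1=\{v,w\}\cup J$, where $v$ and $w$ are joined by a bi-directed path with interior in $J$. All edges that are not within $V_1$ or within $V_2$ receive parameter zero. Let $\alpha$ and $\alpha'$ be the normalized residuals of $\eps_v$ and $\eps_w$ given $\eps_J$. After a change of sign if needed, Lemma \ref{lem:strong} supplies matrices $\Sigma_1^i$ for which their angle tends to zero. The vectors $\eps_v^*,\eps_w^*$ form a basis of $\spn(\alpha,\alpha')$.

\medskip\noindent\textit{Case 1: there is a chordless bi-directed cycle of length at least four.}
Write it as $a\lra v\lra\cdots\lra w\lra b\lra a$. Let $J$ consist of the vertices strictly between $v$ and $w$, and let $V_2=\{a,b\}$. Give $\eps_a,\eps_b$ unit variances and a correlation tending to $1$, and put $\beta=\eps_b$ and $\beta'=\eps_a$.

The vertex $b$ has no neighbor in $J\cup v$, and $a$ has none in $J\cup w$. By \eqref{eq:nor}, $\alpha\odot\beta$ and $\alpha'\odot\beta'$ lie in $\Nor$. By \eqref{eq:tan}, $\eps_v^*\odot\eps_a^*$ and $\eps_w^*\odot\eps_b^*$ are independent tangent vectors in $\mathbb W$.

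\medskip\noindent\textit{Case 2: $\pa(v)$ does not commute with $\pa(C)$ for some $v$ and $C\in\mc C_v$.}
Choose such a pair with $|C|$ least. If $|C|=1$, let $w$ be its element. Otherwise, root a spanning tree of $C$ at a sibling of $v$, and let $w$ be a leaf other than the root. The set $J=C\sm w$ is empty or belongs to $\mc C_v\cap\mc C_w$. By minimality, $\pa(J)$ commutes with both $\pa(v)$ and $\pa(w)$.

Put $S=\pa(J\cup v)$ and $S'=\pa(J\cup w)=\pa(C)$. Throughout the model,
\begin{equation}
\label{eq:inside}
L_S\ominus L_{\pa(J)}\sube L_{\pa(v)},\qquad L_{S'}\ominus L_{\pa(J)}\sube L_{\pa(w)},
\end{equation}
and $R_{\pa(v)}=R_S-R_{\pa(J)}+R_{\pa(v)\cap\pa(J)}$. The last two projections commute with $R_{S'}$, since their ranges lie in $L_{S'}$. If $S$ commuted with $S'$, then so would $\pa(v)$. Hence some member of $S\sm S'$ is \textit{m}-connected to some member of $S'\sm S$ given $S\cap S'$.

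Let $V_2$ be the union of the districts preceding that of $v$. Choose unit vectors $\eta\in L_S\ominus L_{S\cap S'}$ and $\eta'\in L_{S'}\ominus L_{S\cap S'}$ with the largest possible inner product. This inner product is less than $1$. By Lemma \ref{lem:strong}, it tends to $1$ along a sequence $\Sigma_2^j$ in the model on $V_2$. Maximality implies that $R_S\eta'$ is a multiple of $\eta$, and that $R_{S'}\eta$ is a multiple of $\eta'$.

Obtain $\beta,\beta'$ by rotating $\eta,\eta'$ through a right angle in the plane they span. Their angle tends to zero, and $\beta\perp L_S$ and $\beta'\perp L_{S'}$. By \eqref{eq:nor}, $\alpha\odot\beta$ and $\alpha'\odot\beta'$ lie in $\Nor$. By \eqref{eq:inside}, $\eta\in L_{\pa(v)}$ and $\eta'\in L_{\pa(w)}$. So $\eps_v^*\odot\eta$ and $\eps_w^*\odot\eta'$ are independent tangent vectors in $\mathbb W$.
\end{proof}

\section{Extras}
\label{app:extras}

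\subsection{Evaluating the Factorization at a Dominating DAG}

\citet{andrews2022} evaluate the factorization at the maximum likelihood estimate for a DAG $\mc D$ with $\mc I(\mc D)\sube\mc I(\g)$. Let $\Pi_{\mc D}=T_{\mc D}$ be the projection onto the normal space of $\mc F(\mc D)$, which is a subspace of $\Nor$. In local coordinates, that estimate is $h=(I-\Pi_{\mc D})Z^{(n)}+o_p(1)$. Its log-likelihood ratio against $P$ on the $S$-margin is
\[
\seq{Z^{(n)},\E_Sh}-\tfrac12\seq{h,\E_Sh}+o_p(1).
\]
Sum over $S$ with weights $\delta_V-u_\g$, and put $U=\Pi-T_\g$. The difference between this version of the score and BIC is then
\[
\tfrac12\seq{Z^{(n)},(U-\Pi_{\mc D}U\Pi_{\mc D})Z^{(n)}}+o_p(1).
\]
It tends to zero whenever $u_\g$ is exact.

In the multinomial case, the converse also holds. On the plane used in the proof of Theorem \ref{thm:multi}, $U$ has eigenvalues $\pm t$. The set $A\cup B$ is parameterizing in $\mc D$, so at most one of $A$ and $B$ is constrained in $\mc D$. By \eqref{eq:plane}, $\Pi_{\mc D}$ preserves the plane and has rank at most one on it. Hence $U\ne\Pi_{\mc D}U\Pi_{\mc D}$, and the limit is non-degenerate. In particular, the equality stated in Theorem B.1 of \citet{andrews2022} holds only up to a term of constant order, already for four binary variables and the graph $a\lra b\lra c\lra d$.

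\end{document}
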